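# How Little a Sliding Window Needs: Two-Dimensional Bag-of-Words Models Are Turing Complete, but Tied Ones Are Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Mao and Teng showed that sliding-window transformers without positional encoding are Turing complete. Their transformer still treats one position specially, since it reads a control state from the newest token. It also needs an MLP to extract parities of token counts. We remove both. What remains is the continuous bag-of-words model of word2vec: average the embeddings in the window and emit the token with the largest linear score. We prove that this model is Turing complete with two-dimensional embeddings, with the same window and token bounds as the transformer, and that one dimension is not enough.

We then study symmetry constraints on the weights. If the output embeddings equal the input embeddings, the model is not Turing complete in any dimension. If they are the negatives of the input embeddings, it is Turing complete, but polynomial windows give exactly P, whereas unconstrained weights give exactly PSPACE. Finally, skew-symmetric weights can simulate space-bounded computation in a fixed window. Hence fictitious play with bounded recall is PSPACE-complete to predict in one fixed zero-sum game.

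## 1 Introduction

Transformers with chain-of-thought (CoT) can simulate Turing machines [PBM21, MS24, LW25a]. Each simulation uses many parts of the architecture at once, so it is natural to ask which parts are responsible.

Li, Mao and Teng [LMT26] showed that positional encoding (PE) can be dropped when the context window slides. Their HIST machine sees a finite control state and the histogram of the window. It keeps the parity of the previous histogram in its state, and a comparison with the current histogram reveals the token that has just left. This is enough to operate a queue.

The resulting transformer is not fully blind to order. Its residual connection singles out the newest token, which carries the state. Without the state there is no previous histogram to compare with, and without the MLP there is nothing to make the comparison. This suggests the following question:

> *Is the motion of the window enough for universal computation when the next token is just the argmax of a linear function of the current histogram?*

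This rule is of independent interest. It is the continuous bag-of-words model [MCCD13], run autoregressively. It is also the rule of a player who best-responds to the opponent's most recent moves, known as fictitious play with bounded recall.

### 1.1 Our contribution

We answer the question positively, find the least embedding dimension, and show how the answer changes under symmetry constraints on the weights.

**The BOW model.** A *BOW machine* has a finite vocabulary with input embeddings $e(v)$ and output embeddings $u(v)$. On context $C$ it emits

$$
\operatorname*{argmax}_{v}\ \Big\langle u(v),\ \frac1{|C|}\sum_{c\in C}e(c)\Big\rangle .
$$

The window is updated as in [LMT26]: each token either slides it or grows it by one. The rule is invariant under *all* permutations of the window.

**Theorem 1 (High Level).** *BOW machines of dimension two are Turing complete. They simulate time $t$ and space $s$ with $O(ts)$ tokens and window $O(s)$. BOW machines of dimension one are not Turing complete.*

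The idea is to let tokens be edges of a graph, embedded as differences of their endpoints. The window is then a walk, and its sum telescopes. For suitably placed vertices, the direction of this sum identifies both ends of the walk. One end is the control state and the other is the front of the queue.

**Tied and anti-tied embeddings.** Language models often share their input and output embeddings [PW17]. For BOW machines this destroys universality, and a change of sign restores it.

**Theorem 2 (High Level).** *If $u=e$, every halting run on a prompt of length $n$ has window $O(n)$ and $O(n^2)$ tokens. Such machines are not Turing complete in any dimension.*

**Theorem 3 (High Level).** *Machines with $u=-e$ are Turing complete. With polynomial windows they decide exactly $\mathsf P$, as do machines with any symmetric score matrix $W(v,c)=\langle u(v),e(c)\rangle$. Unconstrained machines with polynomial windows decide exactly $\mathsf{PSPACE}$.*

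**From BOW machines to zero-sum games.** At the opposite extreme, $W$ is skew-symmetric. Here we store the tape in scrambled form in a linear feedback shift register, and use rock–paper–scissors as a clock that tells us when to read it.

**Theorem 4 (High Level).** *There is a fixed symmetric zero-sum game for which the following problem is $\mathsf{PSPACE}$-complete. Given a history of $w$ rounds, does fictitious play with recall $w$ ever play an action from a designated set?*

**Remark 5 (Relation to the transformer of [LMT26]).** Every BOW machine is a special case of their architecture. Embed $v$ as $(\mathbf e_v,0)$, where $\mathbf e_v$ is a standard basis vector. Use zero queries and keys, the value $(0,W(\cdot,v))$, and the linear map $(a,b)\mapsto(b-a,-b)$ as the MLP. Thus Theorem 1 gives their bounds with one finite set of weights for all window lengths, and without a parity primitive.

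**Remark 6 (Precision).** Sums of embeddings are exact throughout. In Theorem 1 the embeddings are integer vectors, and after the first $n$ steps the window sum takes only finitely many values. The output layer needs only the direction of this sum, up to a fixed angle.

## 2 Related Work

**Universality with little positional information.** The closest work is [LMT26]. We use its window mechanism and its device of a pending label for two-symbol appends. The route through Post machines comes from Li and Wang [LW25a], who later obtained faster simulations using PE [LW25b]. Queue-like decoding also appears in [SDZ24].

Jiang, Hahn, Zetzsche and Lin [JHZL25] simulate counter machines by counting tokens in an unbounded context. They read the state from the newest token, and need relative PE for general inputs. Yin and Gao [YG26] remove PE using continuous thoughts. Recovering a quantity as a sum of increments is familiar from [PBM21, JHZL25]. Our use of it differs in that a sliding sum exposes two endpoints, and these replace the state.

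**Linear next-token predictors.** Malach [Mal24] and Joshi et al. [JVB+25] show that linear predictors can carry out complex computations with CoT. Those predictors have separate weights for each position, and their size grows with the computation. A BOW machine has one fixed matrix, shared by all positions. To our knowledge, no earlier universality theorem covers a linear and fully permutation-invariant next-token rule.

**Symmetric networks and learning in games.** The potential in Section 5.1 is the classical energy of symmetric threshold networks and potential games [GO80, Hop82, MoS96]. It does not by itself rule out universality when the window can grow, as Theorem 3 shows. The rule $u=-e$ without eviction is a form of Welling's herding [Wel09].

With unbounded recall, the empirical frequencies of fictitious play approach the set of equilibria in zero-sum games [Rob51]. Best responses to a bounded history were studied by Young [You93]. Andrade, Frongillo and Piliouras [AFP22] proved that replicator dynamics is Turing complete in a matrix game, with the tape stored in a real vector. Theorem 4 concerns a discrete process in a zero-sum game, whose only memory is the history of play.

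## 3 Preliminaries

We write $\|$ for concatenation, $\mathsf{tail}(C)$ for $C$ without its first token, and $[\cdot]$ for the indicator of a condition. Turing machines are deterministic and single-tape. Their time $t$ and space $s$ on inputs of length $n$ are taken to exceed $n$. Hidden constants may depend on the machine.

### 3.1 Post machine

A Post machine has a finite alphabet $\Sigma\supseteq\{0,1,\triangleright\}$, a finite state set $Q$, and a transition function $\delta:Q\times\Sigma\to Q\times(\Sigma\cup\Sigma^2)$. It starts in state $q_{\rm start}$ with queue $\triangleright x$. In state $q$ with front symbol $\sigma$, it removes $\sigma$, then changes state and appends a word according to $\delta(q,\sigma)$. It stops on entering an accepting or rejecting state.

**Theorem 7** (see [LW25a, Theorem 2]). *A Turing machine with time $t$ and space $s$ is simulated by a Post machine with $O(ts)$ steps and queue length $O(s)$.*

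### 3.2 BOW machines

A *BOW machine* consists of a finite vocabulary $\mathcal V$, a matrix $W\in\mathbb Z^{\mathcal V\times\mathcal V}$, a partition of $\mathcal V$ into *sliding* and *growing* tokens, and disjoint sets of accepting and rejecting tokens. On a nonempty context $C\in\mathcal V^*$ it emits the token $v$ that maximizes

$$
\mathsf{score}_C(v)=\sum_{c\in C}W(v,c).
$$

Sums over $C$ count multiplicity, and ties are broken by a fixed order. If $v$ accepts or rejects, the run halts. Otherwise $C$ becomes $\mathsf{tail}(C)\,\|\,v$ if $v$ slides, and $C\,\|\,v$ if $v$ grows. The *window* of a run is its largest context length.

The machine has *dimension $d$* if $W(v,c)=\langle u(v),e(c)\rangle$ for some $u,e:\mathcal V\to\mathbb R^d$. We call $\mathbf s(C)=\sum_{c\in C}e(c)$ the *sum* of the context. Dividing it by $|C|$ does not affect the run. The machine is *tied* if one can take $u=e$, and *anti-tied* if one can take $u=-e$. Both conditions make $W$ symmetric.

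A *block code* turns an input $x\in\{0,1\}^n$ into the prompt $\alpha\,h(x_1)\cdots h(x_n)\,\omega$, where $\alpha,h(0),h(1),\omega$ are fixed words and $\alpha\omega$ is nonempty. A machine *decides* a language if, under some block code, it always halts with the correct answer. A class of machines is *Turing complete* if its members decide all decidable languages.

## 4 The BOW Model in Dimension Two and Its Turing Completeness

**Theorem 8 (Two dimensions suffice).** *For every Post machine there is a BOW machine of dimension two with the following property. If the Post machine halts on $x\in\{0,1\}^n$ after $T$ steps with queue length at most $S$, then the BOW machine, on prompt $x\#$, gives the same answer after $O(T+n)$ tokens with window $O(S)$.*

*Proof.* Add a padding symbol $\square$ to $\Sigma$, with $\delta(q,\square)=(q,\square)$. Padding in the queue does not affect the answer.

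**Input embeddings.** Let $R=Q\cup(Q\times\Sigma)$ be the set of control labels. The label $(q,\tau)$ means that $\tau$ has yet to be appended. Define the vertex set

$$
Z=\{o,o'\}\cup(\Sigma\times R\times\mathbb Z_3).
$$

The last component of a vertex is its *tag*, and we put $\mathsf{tag}(o)=0$ and $\mathsf{tag}(o')=1$. Assign distinct powers of two $\nu(z)$ to the vertices, with $\nu(o')$ the largest and $\nu(o)$ the second largest. Put

$$
\phi(z)=\big(\nu(z),\,3\nu(z)^2\big),\qquad \mathbf a=(0,1).
$$

Each token has an *edge* $z\to z'$ and a *charge* $k\in\{-1,0,1\}$. Its input embedding is $\phi(z')-\phi(z)+k\mathbf a$. So a context that forms a walk from $y$ to $z$, with total charge $-k$, has sum

$$
\mathbf s(y,z,k)=\phi(z)-\phi(y)-k\mathbf a .
$$

A *view* is either the triple $(o,o',0)$ or a triple $(y,z,k)$ with $z\notin\{o,o',y\}$ and $k\in\{-1,0,1\}$.

**Vocabulary.** The prompt bit $b$ is a loop at $o$ with charge $b$. The token $\#$ is the edge $o\to o'$ with charge $0$. There are two growing *cancel tokens*, both loops at $o'$ with charge $-1$. Finally, there is one *work token* for each view $(y,z,k)$. It has charge $k$ and edge

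$$
z\to(\tau,\ r',\ \mathsf{tag}(y)-1),
$$

where $\tau$ and $r'$ are chosen as follows.

Let $\mathsf{sym}(o,k)$ be the bit $|k|$, let $\mathsf{sym}(o',k)=\square$, and let $\mathsf{sym}(y,k)$ be the first component of $y$ for the other vertices. For the view $(o,o',0)$ put $(r,\sigma)=(q_{\rm start},\triangleright)$. For any other view, let $r$ be the control label of $z$ and let $\sigma=\mathsf{sym}(y,k)$.

- If $r\in Q$ and $\delta(r,\sigma)=(q',\tau)$, then $r'=q'$ and the token slides.
- If $r\in Q$ and $\delta(r,\sigma)=(q',\tau\tau')$, then $r'=(q',\tau')$ and the token grows.
- If $r=(q',\tau)$, then $r'=q'$ and the token slides.

The token accepts or rejects if $r'$ is an accepting or rejecting state.

**Output embeddings.** The sum of a view has first coordinate $\Delta=\nu(z)-\nu(y)\ne0$ and slope

$$
3\big(\nu(y)+\nu(z)\big)-k/\Delta .
$$

The multiple of three nearest to the slope determines $\{y,z\}$. The sign of $\Delta$ then determines which vertex is which, and the slope determines $k$. So distinct views have distinct directions.

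Let $\mathbf b=\phi(o')-\phi(o)+\mathbf a$, and let $\Lambda$ be the closed acute cone spanned by $\mathbf a$ and $\mathbf b$. Every view has slope at most $3(\nu(o)+\nu(o'))$, and $\mathbf b$ has larger slope. So no view lies in $\Lambda$.

Give each work token the unit vector in the direction of its view. Give the cancel tokens the unit vectors along $\mathbf a$ and $\mathbf b$, and give the prompt tokens the zero vector. At a view, its own work token wins strictly. At a nonzero point of $\Lambda$, one of the two boundary rays is closer in angle than any direction outside $\Lambda$. So some cancel token strictly beats all work and prompt tokens.

These strict inequalities hold on a compact set of directions, so they survive small perturbations. We may therefore make the output embeddings rational, and then integral by a common scaling.

**Correctness.** Suppose $x$ has $m$ ones. The prompt has sum $\phi(o')-\phi(o)+m\mathbf a$, which lies in $\Lambda$ if $m\ge1$. The machine therefore appends exactly $m$ cancel tokens and reaches the view $(o,o',0)$.

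Define the *symbol* of a token with head $y$ and charge $k$ to be $\mathsf{sym}(y,k)$. Let $d$ denote the last token dropped. Initially $d$ is a fictitious token with head $o$, charge $0$ and symbol $\triangleright$. We simulate the Post machine from the queue $\triangleright x\square^{m+1}$, maintaining the following before each Post step.

1. The context $C$ is a walk from the head $y$ of $d$ to a vertex $z$, and $d\,\|\,C$ has total charge zero.
2. The symbols of $d\,\|\,C$ spell the queue, and $z$ carries the state. (The vertex $o'$ carries $q_{\rm start}$.)
3. The tag increases by $0$ or $1$ along each edge of $C$, and $\mathsf{tag}(y)\ne\mathsf{tag}(z)$.

All three hold initially. By 1 and 3, the sum is that of the view $(y,z,k)$, where $k$ is the charge of $d$. The emitted work token extends the walk and brings the charge of the context to zero. By 2, it performs the correct Post transition. If it grows, the next view has charge zero, and its token appends the second symbol and slides. In either case exactly one token is dropped, so 1 and 2 are preserved.

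For 3, each new tag is $\mathsf{tag}(y)+2$. Since $\mathsf{tag}(z)\ne\mathsf{tag}(y)$, this exceeds $\mathsf{tag}(z)$ by $0$ or $1$. The next starting vertex has tag $\mathsf{tag}(y)$ or $\mathsf{tag}(y)+1$, so the two ends still have different tags. This also holds between the two tokens of a double append.

Each Post step takes at most two tokens. Each pass over the $m+1\le n+1$ padding symbols is preceded by at least $n+1$ steps of the original machine, whose queue never shrinks. The bounds follow. ∎

**Corollary 9.** *BOW machines of dimension two simulate time $t$ and space $s$ with $O(ts)$ tokens and window $O(s)$. With polynomial windows, BOW machines of any fixed dimension $d\ge2$ decide exactly $\mathsf{PSPACE}$.*

*Proof.* Apply Theorem 8 to the Post machine of Theorem 7. Conversely, a run with window $S$ can be followed in space $O(S)$. ∎

**Proposition 10 (One dimension does not suffice).** *A BOW machine of dimension one that decides a nontrivial language emits $O(n)$ tokens. These machines are not Turing complete.*

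*Proof.* The emitted token depends only on the sign of $\mathbf s(C)$, so at most three different tokens are ever emitted. One of them accepts and one rejects. Hence each run repeats a single token until it halts. If that token slides, the context stops changing after $O(n)$ steps. If it grows, the sum follows an arithmetic progression from a value $O(n)$, and its sign stops changing after $O(n)$ steps. The last claim follows from the time hierarchy theorem. ∎

## 5 Symmetric, Tied and Anti-Tied Machines

### 5.1 Symmetric machines

Let $W$ be symmetric, and consider a halting run with contexts $C_0,\dots,C_T$. Let $v_j$ be the token emitted from $C_j$, let $H_j$ be its score, and let $w_j=|C_j|$. *Step $j$*, for $j<T$, turns $C_j$ into $C_{j+1}$.

Let $\Phi_j$ be the sum of $W$ over unordered pairs of distinct positions in $C_j\,\|\,v_j$. This word equals $d\,\|\,C_{j+1}$ if step $j$ drops $d$, and equals $C_{j+1}$ if step $j$ grows. Therefore

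$$
\Phi_{j+1}-\Phi_j=
\begin{cases}
H_{j+1}-\mathsf{score}_{C_{j+1}}(d)\ \ge 0&\text{if step $j$ drops $d$,}\\
H_{j+1}&\text{if step $j$ grows.}
\end{cases}
\tag{1}
$$

**Theorem 11.** *If $W$ is symmetric, a halting run with window $S$ has $O(S^3)$ tokens.*

*Proof.* Number the tokens $0,\dots,|\mathcal V|-1$ so that ties go to the larger number. Let $\Phi_j^*$ be $|\mathcal V|\Phi_j$ plus the sum of the numbers of the tokens in $C_j\,\|\,v_j$. Then $|\Phi_j^*|=O(S^2)$.

There are at most $S$ growing steps, and each changes $\Phi^*$ by $O(S)$. By (1), a sliding step with $v_{j+1}\ne d$ raises $\Phi^*$ by at least one. A sliding step with $v_{j+1}=d$ leaves $\Phi^*$ unchanged and rotates $C_j\,\|\,v_j$ by one place. So only $O(S^2)$ steps are not rotations. After $S+1$ consecutive rotations a context would have repeated, and the run would never halt. ∎

### 5.2 Tied machines

Theorem 11 allows a machine to prolong its computation by growing its window. A tied machine cannot do so by more than a constant factor.

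**Theorem 12.** *For a tied machine, every halting run on any prompt of length $n$ has window $O(n)$ and $O(n^2)$ tokens. Some languages in $\mathsf P$ are therefore decided by no tied machine.*

*Proof.* Rescale so that $\|e(v)\|\le1$ for all $v$. (This proof does not use integrality to bound the run.) Write $\mathbf y_j=e(v_j)$ and $\mathbf m_j=\mathbf s(C_j)/w_j$. The best score is at least the average score of the tokens in the context, so

$$
H_j/w_j=\langle\mathbf y_j,\mathbf m_j\rangle\ge\|\mathbf m_j\|^2 . \tag{2}
$$

**A potential of linear size.** Put $\Psi_j=H_j-\frac12\sum_{c\in C_j}\|e(c)\|^2$. Let $\mathbf d_j$ be the embedding dropped at step $j$, or zero if the step grows. The token $v_j$ is still a candidate at the next step, so $H_{j+1}\ge H_j+\langle\mathbf y_j,\mathbf y_j-\mathbf d_j\rangle$. Hence

$$
\Psi_{j+1}-\Psi_j\ge\tfrac12\|\mathbf y_j-\mathbf d_j\|^2 . \tag{3}
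$$

**A bounded potential.** Put $\rho_j=\Phi_j/\binom{w_j+1}{2}\in[-1,1]$. By (1), sliding steps do not decrease $\rho$. If step $j-1$ grows, (1) gives

$$
\rho_j-\rho_{j-1}=\frac{2}{w_j+1}\Big(\frac{H_j}{w_j}-\rho_{j-1}\Big). \tag{4}
$$

In this case $\rho_{j-1}$ is the mean inner product over distinct positions of $C_j$, which is at most the mean squared norm in $C_j$. Since $\|\mathbf m_j\|^2$ is a convex combination of these two means, it is at least $\rho_{j-1}$. So (4) is nonnegative by (2), and $\rho$ never decreases. Moreover, $\Phi_j\le\frac12w_j^2\|\mathbf m_j\|^2+w_j$, so

$$
\|\mathbf m_j\|^2\ge\rho_j-2/w_j . \tag{5}
$$

**Growing tokens are far from the mean.** Suppose step $j$ grows. Some token $b$ must satisfy $\langle e(b)-\mathbf y_j,\mathbf y_j\rangle>0$. Otherwise appending $v_j$ would help no rival relative to $v_j$, and $v_j$ would be emitted forever.

As the vocabulary is finite, this inner product is at least a constant $\varepsilon\in(0,1]$. Since $v_j$ wins, $\langle e(b)-\mathbf y_j,\mathbf m_j\rangle\le0$. Subtracting and applying Cauchy–Schwarz gives $\|\mathbf y_j-\mathbf m_j\|\ge\varepsilon/2$. Put $\eta=\varepsilon^2/4$. By (2), every step satisfies

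$$
\|\mathbf y_j\|^2\ \ge\ \|\mathbf m_j\|^2+\|\mathbf y_j-\mathbf m_j\|^2\ \ge\ \|\mathbf m_j\|^2+\eta\,[\text{step $j$ grows}] . \tag{6}
$$

**The window.** Fix a time $i$ with $w_i\ge16/\eta$, and put $\lambda=\rho_i-\eta/8$ and $A=\lceil16/\eta\rceil w_i$. We claim that if the context reaches length $2A$, then $\rho$ has by then reached $\rho_i+\eta/8$.

By (5) and (6), every token appended from step $i$ on has squared norm at least $\lambda$, and every growing one at least $\lambda+\eta$. Let $j\ge i$. There are $w_j-w_i$ growing steps between times $i$ and $j$, and the last $w_j-w_i$ tokens of $C_j$ were appended from step $i$ on. Using (3) and $\Psi_i\ge-w_i/2$, we get

$$
\begin{aligned}
H_j&=\Psi_j+\tfrac12\sum_{c\in C_j}\|e(c)\|^2\\
&\ge-\tfrac12w_i+\tfrac12(w_j-w_i)(\lambda+\eta)+\tfrac12(w_j-w_i)\lambda\\
&\ge w_j\big(\rho_i+\tfrac38\eta\big)-2w_i .
\end{aligned}
$$

Thus $H_j/w_j\ge\rho_i+\eta/4$ whenever $w_j\ge A$. Suppose $\rho$ stays below $\rho_i+\eta/8$. By (4), each of the $A$ growing steps that produce the lengths $A,\dots,2A-1$ raises $\rho$ by at least $\eta/(8A)$. This is a contradiction, and the claim follows.

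Since $\rho\in[-1,1]$, the claim can apply at most $16/\eta$ times in succession. So the window $S$ is $O(n)$.

**The number of tokens.** Call a sliding step *idle* if $\mathbf y_j=\mathbf d_j$. Every other sliding step raises $\Psi$ by at least a positive constant, by (3). Since $|\Psi_j|\le S$, only $O(S)$ steps are not idle. An idle step preserves the sum, so the same token is emitted next. After $S$ consecutive idle steps, that token would fill the context and be emitted forever. Hence $T=O(S^2)=O(n^2)$.

Finally, a run of this size can be followed in time $O(n^4)$, and the time hierarchy theorem gives the last claim. ∎

### 5.3 Anti-tied machines

With $u=-e$, the machine tries to cancel the current sum, so it tends to emit again whatever was just dropped. We use this to copy the window, and we compute by inserting new tokens into the copy.

**Theorem 13.** *For every Post machine there are an anti-tied machine and a block code with the following property. If the Post machine halts on $x\in\{0,1\}^n$ after $T$ steps, the anti-tied machine gives the same answer with window $O((T+n)^2)$.*

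*Construction.*

**Sweeps.** We first replace the Post machine by a finite control $\delta':Q'\times\Gamma\to Q'\times\Gamma$ that acts on a row of symbols, initially $\triangleright x\square$. A *sweep* puts a new $\square$ at the front of the row, then rewrites the other symbols from left to right using $\delta'$. The state is kept between sweeps.

The control treats the row cyclically as the queue. It skips padding and performs one-symbol Post steps directly. To append $\tau\tau'$, it writes $\tau$ and holds a marked copy of $\tau'$. It then exchanges the held symbol with each symbol it reads, until it holds a $\square$, which it discards. Finally it continues around the row until it has passed and unmarked $\tau'$. The non-padding symbols, read cyclically from there, spell the new queue. Each Post step thus costs $O(1)$ sweeps.

**Labels.** Let $P=\Gamma\times Q'\times\mathbb Z_2\times\{0,1\}$. A label in $P$ records a symbol, a state, the parity of the sweep and an end flag. Let $B\subset P$ consist of the labels with flag $1$. Define $N$ on $B$, and a partial map $F$ on $(P\setminus B)\times P$, by

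$$
N(\sigma,r,c,1)=(\square,r,c+1,0),\qquad
F\big((\cdot,r,c,0),(\sigma,\cdot,c+1,f)\big)=(\sigma',r',c,f),
$$

where $\delta'(r,\sigma)=(r',\sigma')$. Represent a row by labels $p_1,\dots,p_m$ of equal parity, where only $p_m$ lies in $B$ and $p_m$ carries the current state. One sweep then produces the row

$$
q_0=N(p_m),\qquad q_i=F(q_{i-1},p_i)\quad(1\le i\le m). \tag{7}
$$

The initial row has labels $(\sigma,q_{\rm start},0,0)$ for the symbols $\sigma$ of $\triangleright x$, followed by $b_0=(\square,q_{\rm start},0,1)$.

**Vocabulary and embeddings.** The vertices are $P\cup\{o,\star,\flat\}$. Give them pairwise orthogonal integer vectors $\phi(\cdot)$, of length $2$ on $B$ and length $1$ elsewhere. For $q\in P$ put $\chi(q)=\phi(o)-\phi(q)$. The tokens are the following edges, each with a correction vector $\kappa$.

| Edge | Range | Correction $\kappa$ |
|---|---|---|
| $o\to p$ | $p\in(P\setminus B)\cup\{\star\}$ | $0$ |
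| $o\to b$ | $b\in B$ | $\chi(N(b))-\chi(b)$ |
| $q\to p$ | $F(q,p)$ defined | $\kappa(o\to p)+\chi(F(q,p))-\chi(q)$ |
| $q\to\flat$ | $q\in P\setminus B$ | $0$ |
| $\star\to\flat$ | | $\chi(b_0)$ |
| $b\to o$ | $b\in B\cup\{\flat\}$ | $0$ |

Edges into $o$ grow and all others slide. An edge $o\to q$ accepts or rejects if the state in $q$ does. For a large constant integer $K$, put

$$
e(a\to b)=K\big(\phi(b)-\phi(a)\big)+\kappa(a\to b),\qquad u=-e .
$$

The prompt is the walk $o\to\star\to\flat\to o$, followed by $o\to p\to\flat\to o$ for each label $p\ne b_0$ of the initial row. This is a block code. Appendix A proves that the machine carries out (7) within the stated window. ∎

**Corollary 14.** *Anti-tied machines are Turing complete. With polynomial windows, both anti-tied and symmetric machines decide exactly $\mathsf P$.*

*Proof.* Theorems 7 and 13 give the simulations. Theorem 11 gives the containment in $\mathsf P$. ∎

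## 6 Simulating Turing Machines with a Zero-Sum Game

Read $W(v,c)$ as the payoff for playing $v$ against $c$ in a symmetric two-player game. The game is zero-sum exactly when $W^\top=-W$. In *fictitious play with recall $w$*, both players simultaneously best-respond to the other's last $w$ moves. If they start from the same history and meet no ties, both follow the run of the BOW machine in which every token slides.

**Theorem 15.** *For every Turing machine there is a BOW machine with $W^\top=-W$ and only sliding tokens that has the following property. Given an input $x$ and a bound $s$ on the space used on $x$, one can compute a prompt of length $O(s)$ in time $\mathrm{poly}(s)$. If the Turing machine halts in $t$ steps, the BOW machine on this prompt gives the same answer after $O(ts^2)$ tokens. No ties occur.*

Throughout this section the window length is $w=2^m$ with $m\equiv1\pmod6$, so $w\equiv2\pmod{21}$. Put $L=2w+2$. We build a clock of period $L$, use it to run a class of recurrences, and then find a tape inside one such recurrence.

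### 6.1 Clocks

On $\mathbb Z_3$, let $A_3(a,b)=[a-b=1]-[b-a=1]$. This is rock–paper–scissors. On $\mathbb Z_7$, let $A_7(a,b)=[a-b\in\{1,2\}]-[b-a\in\{1,2\}]$. For $j\in\mathbb Z$ put

$$
\theta_j=j\bmod7,\qquad c_j=\lfloor3j/L\rfloor\bmod3 .
$$

**Lemma 16.** *Each $\theta_j$ is the unique best response under $A_7$ to $\theta_{j-w},\dots,\theta_{j-1}$. Each $c_j$ is the unique best response under $A_3$ to $c_{j-w},\dots,c_{j-1}$.*

*Proof.* Full cycles contribute zero under $A_7$. Since $w\equiv2\pmod7$, the score of $a$ is $A_7(a,j-1)+A_7(a,j-2)$. This equals $2$ exactly when $a=\theta_j$.

For the second claim write $w=3p+2$, so that the sequence $c$ has runs of length $L/3=2p+2$. Let $h=j\bmod(2p+2)$. The preceding $w$ terms contain $c_j$, $c_j-1$ and $c_j-2$ with multiplicities

$$
n_0=h,\qquad n_1=\min(2p+2,\,w-h)\ge p+1,\qquad n_2=\max(0,\,p-h)\le p .
$$

The scores of $c_j$, $c_j+1$ and $c_j-1$ are $n_1-n_2$, $n_0-n_1$ and $n_2-n_0$. The first exceeds the other two by $3n_1-w\ge1$ and $w-3n_2\ge2$. ∎

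Put $\pi_j=[L\text{ divides }j+1]$, and note that $\pi_j=[(c_j,c_{j+1})=(2,0)]$.

### 6.2 Cancellative recurrences

Let $Z$ be a finite set. A partial map $F:Z\times Z\times\{0,1\}\to Z$ is *cancellative* if $F(z,y,\pi)=F(z',y,\pi)$ implies $z=z'$ whenever both sides are defined.

Given such a map, a *vertex* is a tuple $\xi=(z,y,\theta,c,c')\in Z^2\times\mathbb Z_7\times\mathbb Z_3^2$ for which

$$
F(\xi):=F\big(z,y,[(c,c')=(2,0)]\big)
$$

is defined. We write $z(\xi)$, $y(\xi)$ and $\theta(\xi)$ for its first three components. A *token* is an edge $\xi\to\xi'$ with $z(\xi')=F(\xi)$.

**Lemma 17.** *If $F$ is cancellative, there is a skew-symmetric integer matrix $W$ on these tokens, independent of $w$, with the following property. Suppose $z_{j+1}=F(z_j,z_{j-w},\pi_j)$ for all $j\ge j_0$, and put*

$$
\xi_j=(z_j,z_{j-w},\theta_j,c_j,c_{j+1}),\qquad v_j=(\xi_{j-1}\to\xi_j).
$$

*Then for every $j>j_0+w$, the token $v_j$ is the unique winner on the context $v_{j-w},\dots,v_{j-1}$.*

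*Proof.* A token has six clock components, three in each endpoint. Let $W_{\rm clock}$ be the sum of the six corresponding games $A_7$ or $A_3$. On vertices define

$$
M(\xi,\zeta)=
\begin{cases}
0&\text{if }\theta(\xi)-\theta(\zeta)=0,\\
[z(\xi)=F(\zeta)]&\text{if }\theta(\xi)-\theta(\zeta)=1,\\
[y(\xi)=z(\zeta)]&\text{if }\theta(\xi)-\theta(\zeta)=2,\\
-[y(\xi)=F(\zeta)]&\text{if }\theta(\xi)-\theta(\zeta)=3,
\end{cases}
$$

and extend $M$ to the differences $4,5,6$ by skew-symmetry. Put

$$
W_{\rm data}(\xi\to\xi',\ \zeta\to\zeta')=M(\xi',\zeta')-M(\xi,\zeta')-M(\xi',\zeta)+M(\xi,\zeta). \tag{8}
$$

Then $W=2W_{\rm clock}+W_{\rm data}$ is skew-symmetric.

Summed over the context, the data score of a candidate $\xi\to\xi'$ telescopes to the right side of (8) with $\zeta=\xi_{j-w-1}$ and $\zeta'=\xi_{j-1}$. So it is at most $4$. By Lemma 16, the clock score is maximal exactly for the candidates that have the six clock components of $v_j$.

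For these candidates, the four differences of $\theta$ in (8) are $1,0,3,2$. Their data score is therefore

$$
[z(\xi')=z_j]+[y(\xi')=z_{j-w}]+[y(\xi)=z_{j-w-1}] .
$$

The token $v_j$ scores $3$. If such a candidate scores $3$, then $\xi'=\xi_j$, and $\xi$ agrees with $\xi_{j-1}$ except possibly in its first component. Also $F(\xi)=z_j=F(\xi_{j-1})$, so $\xi=\xi_{j-1}$ by cancellativity.

A candidate with a wrong clock component loses at least $2$ to $v_j$ in $2W_{\rm clock}$, and gains at most $1$ in $W_{\rm data}$. ∎

### 6.3 A tape inside a shift register

The queue rule $z_{j+1}=z_{j-w}$ is not cancellative. The rule $z_{j+1}=z_j+z_{j-w}$ over $\mathbb F_2$ is, but it spreads each stored bit over the window. The next lemma shows that an observer who reads and writes once every $L$ steps sees no spreading. The proof is a decimation argument of the kind that is standard for shift registers [Gol67].

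**Lemma 18.** *Let $a_j\in\mathbb F_2$ vanish for $j<0$ and satisfy $a_j=a_{j-1}+a_{j-w-1}$ whenever $L\nmid j$. Put*

$$
\mu_k=a_{kL},\qquad \beta_k=a_{kL-1}+a_{kL-w-1}.
$$

*Then $\beta_{k+w}=\beta_k+\mu_{k-1}$ for all $k\in\mathbb Z$.*

*Proof.* Work in $\mathbb F_2[[X]]$ and put $Y=X^{w+1}$, so that $X^L=Y^2$. Let $\hat a=\sum a_jX^j$, $\hat\mu=\sum\mu_kY^{2k}$ and $\hat\beta=\sum\beta_kY^{2k}$. The hypotheses say that

$$
(1+Y+X)\,\hat a=\hat\mu+\hat\beta .
$$

Let $E=1+Y^w+Y^{w+1}$. Since $w$ is a power of two,

$$
(1+Y+X)\sum_{i=0}^{w}(1+Y)^{w-i}X^i=(1+Y)^{w+1}+Y=E .
$$

Consequently

$$
E^2\,\hat a=(\hat\mu+\hat\beta)\,E\sum_{i=0}^{w}(1+Y)^{w-i}X^i .
$$

Keep only the powers of $Y^2$ on both sides. The left side becomes $(1+Y^{2w}+Y^{2w+2})\hat\mu$. On the right only $i=0$ contributes, and the part of $E\cdot(1+Y^w)$ that is even in $Y$ is $1+Y^{2w}$. So the right side becomes $(1+Y^{2w})(\hat\mu+\hat\beta)$. Hence $(1+Y^{2w})\hat\beta=Y^{2w+2}\hat\mu$, which is the claim. ∎

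Call time $kL$ *pulse $k$*. Lemma 18 gives $\beta_k=0$ for $k\le w$, and $\beta_{w+1+i}=\mu_i$ for $0\le i<w$. From pulse $w+1$ on, the register thus acts as a cyclic tape with $w$ cells and initial contents $\mu_0,\dots,\mu_{w-1}$.

Pulse $k$ reads the old contents $\beta_k$ of a cell, and that cell is changed by adding the *mask* $\mu_{k-1}$. The one restriction is that a mask must be chosen before its cell is read.

### 6.4 The simulation

*Proof of Theorem 15.* Simulate the Turing machine by two stacks over $\{1,2\}$, using $O(t)$ operations and depth $O(s)$. Regard a stack as an integer in base three whose last digit is the top, with $0$ for the empty stack. Choose an allowed $w=O(s)$ so that both integers stay below $2^w$.

We use three tapes from Lemma 18 in parallel, so now $a_j\in\mathbb F_2^3$. Two tapes hold the stacks in binary, least significant bit first. The third marks the last cell.

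**Masks can be chosen in advance.** We use the familiar fact that multiplication by three is computed by an invertible binary transducer (see [BŠ06]). Pushing the digit $g_0$ maps $I$ to $I'=3I+g_0$, and popping it is the inverse map. The bits of $I$ and $I'$ satisfy

$$
3I_i+g_i=I_i'+2g_{i+1},\qquad g_i\in\{0,1,2\}.
$$

In both directions, the mask for cell $i$ is $g_i\bmod2$. The carry $g_{i+1}$ is determined by $g_i$ and the bit read in cell $i$. So a finite controller performs one stack operation per lap of the tape.

During the same lap it computes the new integers modulo three, which gives the tops of the stacks. On reading the marked cell it chooses the next operation. The first lap uses zero masks and only computes the tops. After accepting or rejecting, the controller keeps its verdict forever.

**The recurrence.** Let the controller have state set $R$, transition $G:R\times\mathbb F_2^3\to R$, and next mask $\mu(r)$ in state $r$. Let its state include the last value read, so that $G(r,\beta)$ determines $\beta$. On $Z=R\times\mathbb F_2^3$ define

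$$
\begin{aligned}
F\big((r,a),(r',a'),0\big)&=(r,\ a+a'),\\
F\big((r,a),(r,a'),1\big)&=\big(r^+,\ \mu(r^+)\big),\qquad\text{where }r^+=G(r,a+a').
\end{aligned}
$$

The second line is defined only when the two controller states agree.

The map $F$ is cancellative. This is clear for $\pi=0$. For $\pi=1$, the second argument determines $r$ and $a'$, and the value determines $a+a'$. The recurrence never leaves the domain of $F$, because the controller state changes only at pulses, and pulses are $L>w$ steps apart.

**The prompt.** Let $\mu_0,\dots,\mu_{w-1}$ be the initial tape contents, which encode $x$. Let $\mu_w=0$, the first mask of the first lap. These values determine $a_j$ for all $j<(w+1)L$. For those $j$ put $z_j=(r_{\rm init},a_j)$, and define the later terms by the recurrence. Then the recurrence holds from $j_0=wL$ on.

The prompt is $v_{j_0+1},\dots,v_{j_0+w}$, which is found by running the register for $O(w^2)$ steps. A token $\xi\to\xi'$ accepts or rejects if the controller state in $z(\xi')$ does. By Lemma 17, the machine follows the recurrence without ties. It makes $O(t)$ laps, each of $wL=O(s^2)$ tokens. ∎

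*Proof of Theorem 4.* Apply Theorem 15 to a polynomial-space machine for a $\mathsf{PSPACE}$-complete language. Give both players the prompt as their history, and designate the accepting tokens. Since the controller keeps its verdict, a designated action is played if and only if the input is accepted. This proves hardness. For membership, the process has $2^{O(w)}$ states under any fixed tie-breaking order, so it can be followed in space $O(w)$ until it must have repeated. ∎

## 7 Conclusions and Limitations

A sliding window is universal even when the next-token rule has no positions, no state and no hidden layer. A linear argmax over averaged two-dimensional embeddings suffices, and two is the least possible dimension. For this model the relation between input and output embeddings matters more than their dimension. Tying them rules out universality, and any symmetric score matrix reduces the power of a polynomial window from $\mathsf{PSPACE}$ to at most $\mathsf P$.

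These results concern greedy decoding with exact sums, and the vocabulary depends on the simulated machine. We do not reduce the factor-$s$ slowdown of [LMT26]. Theorem 12 is specific to BOW machines: by Remark 5, a transformer can undo weight tying with its value matrix and MLP.

Theorem 15 is weaker in form than Theorem 8, since it needs a space bound and a precomputed prompt. We leave open whether skew-symmetric machines are Turing complete on block-coded prompts, and whether Theorem 4 holds for a game of rank two.

## Appendix A. Correctness of the Anti-Tied Simulation

**Selection rules.** The graph in Theorem 13 has no parallel edges. It also has no loops, because $F(q,p)$ is defined only for labels of opposite parity. Let $\mathbf r$ range over a finite set of vectors that does not depend on $K$. For large $K$ the following rules hold.

- **(A)** If $a\to b$ is an edge and the sum is $K(\phi(a)-\phi(b))+\mathbf r$, the machine emits $a\to b$.
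- **(B)** If $q\in P$ and the sum is $\chi(q)$, it emits $o\to q$.
- **(C)** If $b\in B$ and the sum is $K(\phi(b)-\phi(\star))+\mathbf r$, it emits $b\to o$.

To see this, note that at the sum $K(\phi(a)-\phi(b))+\mathbf r$, the edge $a'\to b'$ has score

$$
K^2\Big(\|\phi(a)\|^2\big([a'=a]-[b'=a]\big)+\|\phi(b)\|^2\big([b'=b]-[a'=b]\big)\Big)+O(K).
$$

The leading term is uniquely maximized by $(a',b')=(a,b)$, which gives (A). The same calculation with one factor of $K$ removed gives (B). In (C), the only edge leaving $b$ is $b\to o$. Its leading term is $4K^2$, and every other edge has leading term at most $K^2$.

**Cells and copying.** A *cell* is a walk that leaves $o$ and first returns to $o$ with its last edge. Its *label* is its second vertex. Its last edge grows and its other edges slide.

Suppose an edge $d$ of a cell has just been dropped, the rest of that cell is at the front of the context, and the sum is $\chi(q')-e(d)$. By (A) the machine emits $d$, which restores the sum $\chi(q')$. If $d$ slides, the next edge of the cell is dropped and the argument repeats. So the cell is copied to the rear from $d$ onward. Its last edge grows, so nothing more is dropped, and the sum ends at $\chi(q')$.

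**Processing one cell.** Say that the machine is *at rest in $q$* if the context is a sequence of cells and has sum $\chi(q)$. By (B), it then emits $o\to q$. Unless this token halts, the first edge of the front cell is dropped. Two cases arise.

*Case 1: $q\notin B$, and the front cell has a label $p$ with $F(q,p)$ defined.* After the drop, the sum is

$$
K\big(\phi(q)-\phi(p)\big)+\chi(q)-\kappa(o\to p).
$$

By (A) the machine emits $q\to p$, which brings the sum to $\chi(F(q,p))$. This token slides, so the second edge of the cell is dropped and the rest of the cell is copied. The cell has moved to the rear, with $o\to p$ replaced by $o\to q\to p$. Its label is now $q$, and the machine is at rest in $F(q,p)$.

*Case 2: $q\in B$, and the front cell has label $\star$.* After the drop, the sum is

$$
K\big(\phi(q)-\phi(\star)\big)+\chi(N(q)).
$$

By (C) the machine emits the growing token $q\to o$, which completes a new cell with label $q$. The sum is now $\chi(N(q))-e(o\to\star)$, so the whole $\star$-cell is copied behind the new cell. The machine is at rest in $N(q)$.

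**Processing one sweep.** Represent the row $p_1,\dots,p_m$ by the machine at rest in $p_m$, with cell labels $\star,p_1,\dots,p_{m-1}$. The prompt has sum $\chi(b_0)$, so it represents the initial row.

Case 2 leads to the labels $p_1,\dots,p_m,\star$, with the machine at rest in $q_0=N(p_m)$. Then $m$ applications of Case 1 lead to the labels $\star,q_0,\dots,q_{m-1}$, with the machine at rest in $q_m$. This represents the row (7). By induction the machine follows the sweeps, and it halts with the correct answer as soon as it is at rest in a label with a halting state.

Case 1 lengthens the context by one token and Case 2 by two. There are $O(T)$ sweeps, each over $O(T+n)$ cells, so the window is $O((T+n)^2)$. ∎
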